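# Global solutions of multistage problems with a separated dynamic probabilistic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize expected linear costs, paid up to the first violation, under the joint dynamic probabilistic constraint $\mathbb P(\xi_t\le x_t(\xi_1,\dots,\xi_{t-1}),\ t=1,\dots,T)\ge p$. Decisions are bounded below by conditional quantiles. González Grandón, Henrion and Pérez-Aros found an affine global solution for two Gaussian stages. We treat any number of stages and linear processes with independent innovations of finite variance whose densities have a strictly convex reciprocal. If $p$ is not below the levels of the bounding quantiles, then an affine solution exists for every mean vector exactly when the covariance matrix is tridiagonal and $p$ reaches an explicit threshold. All solutions then result from a minimization in one variable. In the same range of $p$, no other covariance matrix admits even a piecewise affine solution. For fixed Gaussian data and $\varepsilon=1-p\to0$, we also determine the loss incurred by polynomial safety margins of degree $k$ cut off at the bounds. It equals $(C_k+o(1))\,\varepsilon^{2k+2}(\log\frac1\varepsilon)^{k+1/2}$, with an explicit constant $C_k$ that vanishes only in the tridiagonal case.

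**Keywords** Dynamic probabilistic constraints · Chance constraints · Affine decision rules · Polynomial decision rules · Stochastic programming

**Mathematics Subject Classification** 90C15 · 90C39

## 1 Introduction

### 1.1 Overview

A probabilistic constraint requires a random inequality system to hold with a prescribed probability $p$ (see [11]). When decisions and observations alternate in time, each decision is a function of the past, and a continuous distribution makes the problem infinite-dimensional. The usual remedy is to prescribe the form of these functions, most often as affine. One would like to know when nothing is lost in this way, and how much is lost otherwise.

The first question has a long history. Charnes and Kirby [3] studied the optimality of piecewise linear rules under individual chance constraints. Walkup and Wets [14] showed for recourse problems that piecewise linearity can fail as soon as there are three stages; see [7] for a survey. For joint constraints, the computations in [1] point to nonlinear optimal policies, and [9] proposes linear rules projected onto the hard constraints. Lagrangian dynamic programming was applied to a union bound in [10], and to the exact joint constraint by Schmid et al. [12, 13], who work with compact action sets and randomized policies. These methods compute policies but do not identify their functional form. Asymptotics for $p\to1$ have been derived for static problems in [2, 4].

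The closest result to ours is Theorem 4 of González Grandón, Henrion and Pérez-Aros [8]. It concerns two stages, a Gaussian vector, a level $p\ge\frac12$ and a second decision bounded below by the conditional mean. It states that an affine rule is optimal among all Borel rules and can be found by a minimization in one variable.

The present paper determines how far this statement extends. We allow any horizon, any regular covariance matrix, arbitrary conditional quantiles as lower bounds, and the non-Gaussian innovations described in (BA) below. Section 2 adapts known ideas to prove the existence of solutions and to describe them by a recursion. The main results follow in Sects. 3 and 4. Theorem 2 solves the problem for tridiagonal covariance matrices when $p$ reaches a threshold $p^*$. Theorems 3 and 4 show that both hypotheses are sharp, provided that $p$ is not below the levels of the bounding quantiles. Theorem 5 gives, for Gaussian data and $p\to1$, the exact asymptotic loss of affine rules and of projected polynomial rules of every degree.

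### 1.2 The multistage setting

Let $T\ge2$ and $\xi=\mu+L\eta$, where $L$ is lower triangular with positive diagonal. Throughout the paper we assume:

$$\begin{aligned}&\eta_1,\dots,\eta_T\text{ are independent with mean }0\text{ and variance }1;\\&\eta_t\text{ has a density }f_t>0\text{ on }\mathbb R\text{ such that }1/f_t\text{ is strictly convex.}\end{aligned}\tag{BA}$$

Each $f_t$ is then continuous. Its distribution function is denoted by $F_t$, and in the standard Gaussian case we write $\phi$ and $\Phi$. The covariance matrix of $\xi$ is $\Sigma=LL^\top$. By Cholesky factorization, every regular Gaussian vector is covered. So are logistic and Laplace innovations, and Student innovations with more than two degrees of freedom.

The histories $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$ and $\eta_{[t]}$ are related by an invertible affine map. Hence every Borel policy $x$ can be written as

$$x_t=m_t(\eta_{[t-1]})+L_{tt}\,u_t(\eta_{[t-1]}),\qquad m_t(z):=\mu_t+\sum_{j<t}L_{tj}z_j. \tag{1}$$

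Here $m_t$ is the conditional mean of $\xi_t$, and $u_1$ is a number. We call the $u_t$ *margins* and identify $x$ with $u$. A policy is affine if and only if its margins are. Put $S_0:=\Omega$ and

$$S_t:=\{\xi_j\le x_j,\ j\le t\}=\{\eta_j\le u_j(\eta_{[j-1]}),\ j\le t\}.$$

Given costs $c_t>0$, let $a_t:=c_tL_{tt}$. With $\chi$ denoting indicator functions, define

$$\varphi(u):=\mathbb P(S_T),\qquad J(u):=\sum_{t=1}^Tc_t\,\mathbb E\,\chi_{S_{t-1}}x_t=\sum_{t=1}^T\mathbb E\,\chi_{S_{t-1}}(c_tm_t+a_tu_t).$$

For $p\in(0,1)$ and real numbers $\ell_2,\dots,\ell_T$, we study the problem

$$\min\{J(u)\mid \varphi(u)\ge p,\ \ u_t\ge\ell_t\ \ (t=2,\dots,T)\}. \tag{2}$$

The bound $u_t\ge\ell_t$ keeps $x_t$ above the conditional $F_t(\ell_t)$-quantile of $\xi_t$. For $T=2$, Gaussian $\xi$ and $\ell_2=0$, this is problem (38) of [8].

None of the bounds can simply be dropped. Indeed, take constant margins with $\varphi>p$, choose $\theta$ with $F_1(\theta)<\varphi-p$, and replace $u_t$ by $-n$ on $\{\eta_1\le\theta\}$. The probabilistic constraint remains satisfied, while $J\to-\infty$ as $n\to\infty$.

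Since $\varphi(u)\ge p$ forces $F_1(u_1)>p$, we may add the bound $u_1\ge\ell_1$ for any $\ell_1\le F_1^{-1}(p)$. In Sects. 2 and 3 we take $\ell_1:=F_1^{-1}(p)$. A policy is *admissible* if $u_t\ge\ell_t$ for all $t$, and *feasible* if moreover $\varphi(u)\ge p$. Admissible policies satisfy

$$J(u)\ge-C+\sum_{t=1}^Ta_t\,\mathbb E\,\chi_{S_{t-1}}(u_t-\ell_t), \tag{3}$$

where $C$ denotes, here and below, a constant depending on the data only. Two policies are *equivalent* if, successively for $t=1,\dots,T$, their $t$-th margins agree almost surely on $S_{t-1}$. They then share the values of $J$ and $\varphi$.

A central role will be played by the linear functions

$$Y_t(z):=\sum_{j<t}\Big(\sum_{r>t}c_rL_{rj}\Big)z_j\qquad(z\in\mathbb R^{t-1}). \tag{4}$$

The variable $Y_t(\eta_{[t-1]})$ is the centered forecast of $\sum_{r>t}c_r\xi_r$ at the moment when $x_t$ is chosen.

### 1.3 A motivating example

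A supplier reserves capacity $x_t$ at unit price $c_t$ before the demand $\xi_t$ becomes known. The contract ends at the first shortfall, and it should run its full term with probability at least $p$. Let $T=3$, $c_t=1$, $\ell_2=\ell_3=0$, $p\ge\frac12$, and let $\eta$ be standard Gaussian.

For $\xi=\mu+(\eta_1,\eta_1+\eta_2,\eta_2+\eta_3)$, Theorem 2 shows that it is optimal to reserve the forecast plus a constant. For $\xi=\mu+(\eta_1,\eta_2,\eta_1+\eta_3)$, Theorem 1 and Lemmas 4 and 5 yield instead, for a suitable constant $w$,

$$x_2(\xi_1)=\mu_2+\sqrt{2\log\max\{1,(w-\xi_1)/\sqrt{2\pi}\}}.$$

Thus $x_2$ depends nonlinearly on $\xi_1$, although $\xi_2$ is independent of $\xi_1$. A large first demand announces an expensive third period, and the permitted risk is best spent on such histories. With two stages this effect cannot occur.

## 2 Basic properties of the multistage problem

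This section follows the scheme of [12], which combines a recursion for the Lagrangian with a mixture of two of its minimizers. We realize the mixture by a threshold for the first observation. The idea of replacing randomization by an atomless observation goes back to [5] (see [6] for Markov decision processes). Proofs are included because our actions are unbounded and the first decision cannot be mixed.

For $\lambda\ge0$ put $V^\lambda_{T+1}:=-\lambda$. For $t=T,\dots,1$ and $z\in\mathbb R^{t-1}$, define

$$\begin{aligned}Q_t^\lambda(z,v)&:=a_tv+\int_{-\infty}^vV^\lambda_{t+1}(z,s)f_t(s)\,ds,\\ V_t^\lambda(z)&:=c_tm_t(z)+\min_{v\ge\ell_t}Q^\lambda_t(z,v),\\ R_t^\lambda(z,v)&:=c_tm_t(z)+Q_t^\lambda(z,v)-V_t^\lambda(z).\end{aligned} \tag{5}$$

The argument $z$ is void for $t=1$. We have $R_t^\lambda(z,v)\ge0$ for $v\ge\ell_t$, with equality on the set $U_t^\lambda(z)$ of minimizers in (5).

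**Lemma 1** *The functions $V_t^\lambda(z)$ are well defined and Lipschitz in $(\lambda,z)$, and*

$$|R_t^\lambda(z,v)-a_tv|\le C(1+\lambda+\|z\|). \tag{6}$$

*The set $U_t^\lambda(z)$ has a smallest element $\underline u_t^\lambda(z)$ and a largest element $\overline u_t^\lambda(z)$. These are lower and upper semicontinuous in $(\lambda,z)$, respectively.*

*Proof* Suppose that $V_{t+1}$ is Lipschitz. Then $Q_t$ is continuous, it is Lipschitz in $(\lambda,z)$ uniformly in $v$, and $|Q^\lambda_t(z,v)-a_tv|\le C(1+\lambda+\|z\|)$. Since $a_t>0$, the minimum in (5) is attained, $V_t$ is Lipschitz and (6) holds. The map $(\lambda,z)\mapsto U^\lambda_t(z)$ has a closed graph and is locally bounded by (6). This gives the last assertion. □

**Lemma 2** *For every admissible $u$ and every $\lambda\ge0$,*

$$J(u)=V_1^\lambda+\lambda\varphi(u)+\mathcal R^\lambda(u),\qquad \mathcal R^\lambda(u):=\sum_{t=1}^T\mathbb E\,\chi_{S_{t-1}}R_t^\lambda(\eta_{[t-1]},u_t). \tag{7}$$

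*If a feasible policy satisfies $\mathcal R^\lambda(u)=0$ and $\lambda(\varphi(u)-p)=0$, then it solves (2), and every solution satisfies these two equations.*

*Proof* By (5), $c_tm_t+a_tu_t=R^\lambda_t+V^\lambda_t-(Q^\lambda_t-a_tu_t)$. The last two terms are integrable. By independence,

$$\mathbb E\,\chi_{S_{t-1}}(Q^\lambda_t-a_tu_t)=\mathbb E\,\chi_{S_t}V^\lambda_{t+1}.$$

Summation over $t$ gives (7). Hence $J(u)\ge V_1^\lambda+\lambda p$ for all feasible $u$, with equality exactly when the two equations hold. □

We first keep the initial decision fixed. For $v>\ell_1$ let

$$W(v):=\sup_{\lambda\ge0}\{c_1\mu_1+Q_1^\lambda(v)+\lambda p\}.$$

**Proposition 1** *Let $v>\ell_1$. Problem (2) with the additional constraint $u_1=v$ has the optimal value $W(v)$. There are $\lambda\ge0$ and $\theta\in[-\infty,\infty]$ such that it is solved by*

$$u_t(z)=\begin{cases}\overline u_t^\lambda(z)&\text{if }z_1\le\theta\\ \underline u_t^\lambda(z)&\text{if }z_1>\theta\end{cases}\qquad(t=2,\dots,T), \tag{8}$$

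*and such that all its solutions satisfy*

$$\lambda(\varphi(u)-p)=0,\qquad u_t\in U_t^\lambda(\eta_{[t-1]})\ \text{ a.s. on }S_{t-1}\quad(t=2,\dots,T). \tag{9}$$

*Proof* For $u_1=v$, identity (7) reads

$$J(u)=c_1\mu_1+Q_1^\lambda(v)+\lambda p+\lambda(\varphi(u)-p)+\sum_{t\ge2}\mathbb E\,\chi_{S_{t-1}}R^\lambda_t. \tag{10}$$

All assertions therefore follow once we find a feasible policy of the form (8) with $\lambda(\varphi(u)-p)=0$.

Let $\overline\varphi(\lambda)\ge\underline\varphi(\lambda)$ be the values of $\varphi$ at (8) for $\theta=\infty$ and $\theta=-\infty$. By Lemma 1 and Fatou's lemma, $\overline\varphi$ is upper semicontinuous. The events $\{\eta_t=u_t(\eta_{[t-1]})\}$ are null, so $\varphi$ may also be computed with strict inequalities. Hence $\underline\varphi$ is lower semicontinuous.

Choose admissible constant margins $u^0$ with $u^0_1=v$ and $\varphi(u^0)>p$. By (10), the policies (8) minimize $J-\lambda\varphi$ subject to $u_1=v$. With (3) we obtain $\lambda(\varphi(u^0)-\overline\varphi(\lambda))\le J(u^0)+C$. Thus the closed set $\{\lambda\ge0\mid\overline\varphi(\lambda)\ge p\}$ is nonempty. Let $\lambda$ be its least element.

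If $\lambda=0$, take $\theta=\infty$. Otherwise $\underline\varphi<p$ on $[0,\lambda)$, whence $\underline\varphi(\lambda)\le p\le\overline\varphi(\lambda)$. Passing from $\theta$ to $\theta'$ changes $\varphi$ by at most $|F_1(\theta)-F_1(\theta')|$. So some $\theta$ yields $\varphi=p$. □

**Theorem 1** *For every $p\in(0,1)$, problem (2) has a solution of the form (8). Every solution satisfies (9) for some $\lambda\ge0$.*

*Proof* By Proposition 1 it suffices to show that $W$ attains its infimum on $(\ell_1,\infty)$. As a supremum of continuous functions, $W$ is lower semicontinuous. Consider the feasible policies whose cost is below a given level. By (3), there is $C'>0$ such that they all satisfy $u_1\le C'$ and $\mathbb E\,\chi_{S_1}(u_2-\ell_2)\le C'$. Since $\mathbb P(S_1)\ge p$, Markov's inequality shows that $S_1\cap\{u_2\le\ell_2+2C'/p\}$ has probability at least $p/2$. Therefore

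$$F_1(u_1)-p\ge\mathbb P(S_1\setminus S_2)\ge\tfrac p2\big(1-F_2(\ell_2+2C'/p)\big)>0.$$

Each sublevel set of $W$ thus lies in a compact subset of $(\ell_1,\infty)$. □

Under positive dependence the threshold is not needed. The next result applies, for instance, to Gaussian autoregressive processes with nonnegative coefficients when $p\ge\frac12$ and $\ell_2=\dots=\ell_T=0$.

**Proposition 2** *Let $L$ have nonnegative entries, and let $f_t$ be nonincreasing on $[\ell_t,\infty)$ for $t=1,\dots,T$. Then (2) has a continuous solution, and all solutions are equivalent.*

*Proof* By backward induction, $V^\lambda_t$ is nondecreasing in each coordinate of $z$. Hence

$$\partial_vQ_t^\lambda(z,v)/f_t(v)=a_t/f_t(v)+V^\lambda_{t+1}(z,v)$$

is strictly increasing in $v\ge\ell_t$. So $U_t^\lambda(z)=\{u_t^\lambda(z)\}$ is a singleton for all $t\ge1$, and $u^\lambda_t(z)$ is continuous in $(\lambda,z)$ by Lemma 1. As in the proof of Proposition 1, $\varphi(u^\lambda)$ is continuous in $\lambda$ and exceeds $p$ for large $\lambda$. Now apply Lemma 2 with the least $\lambda$ for which $\varphi(u^\lambda)\ge p$. □

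## 3 Optimality of affine decision rules

### 3.1 Reduction to scalar problems

The matrix $\Sigma$ is *tridiagonal* if $\Sigma_{rj}=0$ for $|r-j|\ge2$. For $T=2$ this is no restriction. We recall a standard fact.

**Lemma 3** *$\Sigma$ is tridiagonal if and only if $L_{rj}=0$ for all $r\ge j+2$.*

*Proof* For $r\ge j$ we have $\Sigma_{rj}=\sum_{i<j}L_{ri}L_{ji}+L_{rj}L_{jj}$. This gives the "if" part at once, and the "only if" part by induction on $j$. □

Put $d_t:=c_{t+1}L_{t+1,t}$ for $t<T$ and $d_T:=0$, and define

$$\gamma_t(v):=a_tv+d_t\int_{-\infty}^vsf_t(s)\,ds,\qquad H_t(v):=\frac{a_t}{f_t(v)}+d_tv.$$

Then $\gamma_t'=H_tf_t$, and $H_t$ is strictly convex by (BA). The mean of $H_t$ over $[\ell_t,v]$ with weight $f_t$ is

$$A_t(v):=\frac{\gamma_t(v)-\gamma_t(\ell_t)}{F_t(v)-F_t(\ell_t)}\quad(v>\ell_t),\qquad A_t(\ell_t):=H_t(\ell_t).$$

**Lemma 4** *The function $A_t$ has a unique minimizer $b_t$ on $[\ell_t,\infty)$, and $H_t$ increases strictly to infinity on $[b_t,\infty)$. One has $b_t=\ell_t$ if and only if $H_t$ is increasing on $[\ell_t,\infty)$. For $w\in\mathbb R$, the set of minimizers of $\gamma_t-wF_t$ on $[\ell_t,\infty)$ is*

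1. *$\{\ell_t\}$ if $w<H_t(b_t)$;*
2. *$\{\ell_t,b_t\}$ if $w=H_t(b_t)$;*
3. *the single point $v>b_t$ with $H_t(v)=w$ if $w>H_t(b_t)$.*

*Proof* We omit the index $t$. The function $A$ is continuous and tends to infinity, so it has a minimizer $b$. We claim that $H(b)=A(b)$ and that $H$ is strictly increasing on $[b,\infty)$.

If $b>\ell$, then $A'(b)=0$ gives $H(b)=A(b)$. By the mean value theorem, $H(s)=A(b)$ also holds for some $s\in(\ell,b)$, and strict convexity yields the claim. If $b=\ell$ and the claim failed, strict convexity would give $H<H(\ell)$ on some interval $(\ell,v)$. Then $A(v)<A(\ell)$, a contradiction.

The claim implies $A(v)>A(b)$ for $v>b$, so the minimizer is unique. Since $A$ is unbounded above, so is $H$. If $H$ is increasing on $[\ell,\infty)$, then so is $A$, and $b=\ell$.

For $\psi:=\gamma-wF$ we have

$$\psi(v)-\psi(\ell)=(F(v)-F(\ell))(A(v)-w).$$

This settles cases 1 and 2. In case 3, the right-hand side exceeds $(F(b)-F(\ell))(A(b)-w)$ for $\ell\le v<b$. So all minimizers lie in $[b,\infty)$. There $\psi'=(H-w)f$ changes sign exactly once, from negative to positive. □

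We introduce two probability levels, neither of which depends on $\mu$:

$$p_*:=\max_{2\le t\le T}F_t(\ell_t)\ \le\ p^*:=\max_{2\le t\le T}F_t(b_t)\ <\ 1. \tag{11}$$

We also need the scalar recursion

$$w_T(\lambda):=\lambda,\qquad w_{t-1}(\lambda):=\max_{v\ge\ell_t}\{w_t(\lambda)F_t(v)-\gamma_t(v)\}-c_t\mu_t. \tag{12}$$

**Lemma 5** *Let $t$ be such that $L_{rj}=0$ whenever $r\ge t+2$ and $j\le r-2$. Then*

$$Q_t^\lambda(z,v)=\gamma_t(v)-\big(w_t(\lambda)-Y_t(z)\big)F_t(v). \tag{13}$$

*Proof* The case $t=T$ is clear. For $t<T$, the hypothesis also holds for $t+1$, and it gives $Y_{t+1}=0$ and $Y_t(z)=c_{t+1}\sum_{j<t}L_{t+1,j}z_j$. By induction and (12),

$$V^\lambda_{t+1}(z,s)=c_{t+1}\big(m_{t+1}(z,s)-\mu_{t+1}\big)-w_t(\lambda)=Y_t(z)+d_ts-w_t(\lambda).$$

Inserting this into (5) proves (13). □

### 3.2 Derivation of the global solutions in the tridiagonal case

For $t\ge2$, let $v_t(\lambda)$ be the largest minimizer of $\gamma_t-w_t(\lambda)F_t$ on $[\ell_t,\infty)$, as described in Lemma 4. Put

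$$\Pi(\lambda):=\prod_{t=2}^TF_t(v_t(\lambda)),\qquad I:=\{\lambda>0\mid\Pi(\lambda)>p\}.$$

For $\lambda\in I$ define

$$v_1(\lambda):=F_1^{-1}\Big(\frac p{\Pi(\lambda)}\Big),\qquad G(\lambda):=\sum_{t=1}^T\big(c_t\mu_t+\gamma_t(v_t(\lambda))\big)\prod_{j<t}F_j(v_j(\lambda)).$$

**Theorem 2** *Let $\Sigma$ be tridiagonal.*

1. *For every $p\in(0,1)$, problem (2) has a solution that is affine on each side of one threshold for $\xi_1$. If $b_t=\ell_t$ for all $t\ge2$, then every solution is equivalent to an affine policy.*
2. *If $p\in[p^*,1)$, then $G$ attains its minimum on $I$. Up to equivalence, the solutions of (2) are exactly the affine policies*

$$x_t=\mathbb E[\xi_t\mid\xi_{[t-1]}]+L_{tt}\,v_t(\lambda)\quad(t=1,\dots,T),\qquad\lambda\in\operatorname*{argmin}_IG. \tag{14}$$

*Proof* By Lemma 3, formula (13) holds for all $t$ with $Y_t=0$. Hence $U_t^\lambda(z)$ does not depend on $z$. By Lemma 4 it is a singleton if $b_t=\ell_t$. Assertion 1 now follows from Theorem 1.

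Let $p\ge p^*$, let $u$ be a solution, and take $\lambda$ from (9). For $t\ge2$ we have $u_t\le v_t(\lambda)$ almost surely on $S_{t-1}$, so

$$F_t(b_t)\le p\le\mathbb P(S_t)\le\mathbb P(S_{t-1})F_t(v_t(\lambda))<F_t(v_t(\lambda)).$$

Thus $v_t(\lambda)>b_t$, which is possible only in case 3 of Lemma 4. Consequently $u_t=v_t(\lambda)$ almost surely on $S_{t-1}$. Moreover $\lambda=H_T(v_T(\lambda))>0$, because $d_T=0$. Now (9) gives $\varphi(u)=p$, that is, $\lambda\in I$ and $u_1=v_1(\lambda)$.

Conversely, the constant margins $v_t(\lambda)$ are feasible for every $\lambda\in I$. For them,

$$\mathbb E\,\chi_{S_t}\eta_t=\mathbb P(S_{t-1})\int_{-\infty}^{v_t(\lambda)}sf_t(s)\,ds.$$

Since $c_{t+1}m_{t+1}=c_{t+1}\mu_{t+1}+d_t\eta_t$, their cost equals $G(\lambda)$. As a solution exists by Theorem 1, assertion 2 follows. □

For $T=2$, Gaussian $\xi$ and $\ell_2=0$, we have $b_2=0$ and $p^*=\frac12$. Then $v_2=\Phi^{-1}(p/\Phi(v_1))$ and

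$$G=c_1x_1+c_2\big[(\mu_2+L_{22}v_2)\Phi(v_1)-L_{21}\phi(v_1)\big].$$

This recovers [8, Theorem 4], with one correction. In the function $f$ stated there, the factor $\Phi$ has to multiply both summands, since the objective involves $\mathbb E\,\chi_{S_1}\xi_1$ and not the conditional mean of $\xi_1$ given $S_1$.

### 3.3 Sharpness of the assumptions

Suppose that $\Sigma$ is not tridiagonal. By Lemma 3, there is a largest $r$ with $L_{rj}\ne0$ for some $j\le r-2$. We call $t:=r-1$ the *critical stage*. It satisfies $2\le t\le T-1$ and the hypothesis of Lemma 5, and $Y_t\neq0$.

**Theorem 3** *Let $\Sigma$ not be tridiagonal, let $t$ be the critical stage, and let $p\in[p_*,1)$. For every solution $u$ of (2) there is a set $B\subseteq\mathbb R^{t-1}$ of positive Lebesgue measure, consisting of histories without violation, with the following properties.*

1. *The margin $u_t$ is not affine on any subset of $B$ of positive measure. In particular, no solution is piecewise affine, even with countably many measurable pieces.*
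2. *If $\eta_t$ is Gaussian, then no nonzero polynomial $P$ satisfies $P(z,u_t(z))=0$ on a subset of $B$ of positive measure.*

*Proof* Take $\lambda$ from (9). Let $B$ be the set of histories $z$ without violation for which $\ell_t<u_t(z)\in U_t^\lambda(z)$. If $B$ were null, we would have

$$p\le\mathbb P(S_t)=\mathbb P(S_{t-1})F_t(\ell_t)<p_*.$$

So $B$ has positive measure. On $B$ the derivative of (13) vanishes at $u_t(z)$, which means

$$H_t(u_t(z))=w_t(\lambda)-Y_t(z)\qquad(z\in B). \tag{15}$$

Let $g$ be affine. If $g$ is constant, then $H_t\circ g+Y_t$ is a nonconstant affine function. Otherwise it is strictly convex on every line parallel to $\nabla g$. In both cases its level sets are null. Together with (15), this proves assertion 1.

For assertion 2, choose affine coordinates $z=(y,z')$ with $y=w_t(\lambda)-Y_t(z)$. Suppose that $P(y,z',u_t)=0$ on a subset of $B$ of positive measure. By Fubini's theorem we can fix $z'$ such that the corresponding section has positive measure and $P(\cdot,z',\cdot)\neq0$. By (15), the real analytic function $v\mapsto P(H_t(v),z',v)$ has uncountably many zeros, so it vanishes identically. But $H_t(v)=a_t\sqrt{2\pi}\,e^{v^2/2}+d_tv$ grows faster than every power of $v$. The term with the highest power of $H_t$ therefore dominates as $v\to\infty$, a contradiction. □

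The threshold $p^*$ cannot be lowered either. This leads to the following characterization.

**Theorem 4** *Fix all data except $\mu$, and let $p\in[p_*,1)$. Problem (2) has an affine solution for every $\mu\in\mathbb R^T$ if and only if $\Sigma$ is tridiagonal and $p\ge p^*$.*

*Proof* By Theorems 2 and 3, it remains to consider a tridiagonal $\Sigma$ with $p_*\le p<p^*$, and to find a mean vector without affine solution.

Choose $i\ge2$ with $F_i(\ell_i)\le p<F_i(b_i)$ and put $v_i:=b_i$. For all other $t\in\{1,\dots,T\}$, choose $v_t>b_t$ so large that $q:=\prod_{t\ne i}F_t(v_t)<1$ satisfies

$$qF_i(\ell_i)<p<qF_i(b_i). \tag{16}$$

Let $\lambda:=H_T(v_T)>0$. By (12) we can choose $\mu_T,\dots,\mu_2$ successively such that $w_t(\lambda)=H_t(v_t)$ for all $t$. Lemmas 4 and 5 give $U_t^\lambda=\{v_t\}$ for $t\ne i$ and $U_i^\lambda=\{\ell_i,b_i\}$.

Put $u_t:=v_t$ for $t\neq i$. Let $u_i$ equal $b_i$ if $z_1\le\theta$ and $\ell_i$ otherwise. Then $\mathcal R^\lambda(u)=0$, and by (16) some $\theta$ yields $\varphi(u)=p$. By Lemma 2, every solution has $\mathcal R^\lambda=0$ and $\varphi=p$.

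The $i$-th margin of an affine solution would thus take only the values $\ell_i$ and $b_i$ on a set of positive measure, so it would be constant. The other margins would equal $v_t$. Then $\varphi$ would be $qF_i(\ell_i)$ or $qF_i(b_i)$, contradicting (16). □

With the distribution and the lower bound used in [8], the criterion takes a simple form.

**Corollary 1** *Let $\xi$ be Gaussian, $\ell_2=\dots=\ell_T=0$, $p\in[\frac12,1)$ and $\Sigma_{t,t+1}\ge0$ for $2\le t\le T-1$. For any $\mu$, problem (2) has an affine solution if and only if $\Sigma$ is tridiagonal.*

*Proof* Here $p_*=\frac12$, so Theorem 3 gives necessity. Since $H_t'(0)=d_t$, Lemma 4 shows for $t\ge2$ that $b_t=0$ exactly when $d_t\ge0$. For tridiagonal $\Sigma$ we have $d_t=c_{t+1}\Sigma_{t,t+1}/L_{tt}$. Hence $p^*=\frac12$, and Theorem 2 applies. □

The same proof shows that $p^*>\frac12$ if $\Sigma$ is tridiagonal and one of these covariances is negative. By Theorem 4, the sign condition cannot be omitted.

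## 4 The loss of polynomial decision rules in the Gaussian case

From now on $\eta$ is standard Gaussian, and $T$, $\mu$, $L$, the costs and $\ell_2,\dots,\ell_T$ are arbitrary but fixed. We let $p\to1$ and take $\ell_1:=0$, so that (5) does not depend on $p$.

For $k\ge0$, let $\mathcal P_k$ be the class of policies with margins $u_t=\max\{\ell_t,\pi_t\}$, where $\pi_t$ is a polynomial of degree at most $k$. An affine function that is bounded below is constant, so $\mathcal P_0$ is the class of all admissible affine policies. For $k\ge1$, the class $\mathcal P_k$ consists of the decision rules of degree at most $k$ cut off at the lower bounds. In particular, $\mathcal P_1$ is the class of projected linear rules of [9].

### 4.1 Expansion of the recursion for large multipliers

For large $\lambda$ put

$$N:=\log\lambda,\qquad\nu:=\sqrt{2\log\lambda},\qquad K_t:=[-N,N]^{t-1}.$$

Define $\nu_t>0$ by $\lambda\phi(\nu_t)=a_t$, so that $\nu_t/\nu\to1$. Landau symbols refer to $\lambda\to\infty$ and are uniform in the remaining variables. We write $O(\lambda^{-\infty})$ for a quantity that is $O(\lambda^{-n})$ for every $n$. An example is $\phi(N)$.

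The functions $V_t^\lambda$ need not be smooth. We therefore compare them with the solution of a truncated recursion, which is holomorphic on a large domain. Let $Z_t:=c_t(m_t-\mu_t)+Y_t$ and $Z_{T+1}:=0$, and note that $Z_{t+1}(z,0)=Y_t(z)$. Fix $\rho>0$ such that, for all $t$,

$$|Y_t|\le\tfrac14\quad\text{on}\quad\mathbb D_t:=\{\zeta\in\mathbb C^{t-1}\mid\|\zeta\|_\infty<\rho\}.$$

**Lemma 6** *Put $\tilde V_{T+1}:=-\lambda$. For large $\lambda$ there are holomorphic functions $\tilde u_t,\tilde V_t$ on $\lambda\mathbb D_t$ $(t=1,\dots,T)$, real at real points and jointly continuous in $(\lambda,z)$, such that*

$$a_t+\tilde V_{t+1}(z,\tilde u_t(z))\,\phi(\tilde u_t(z))=0, \tag{17}$$

$$\tilde V_t(z)=c_tm_t(z)+a_t\tilde u_t(z)+\int_{-N}^{\tilde u_t(z)}\tilde V_{t+1}(z,s)\phi(s)\,ds. \tag{18}$$

*Moreover, uniformly in $\zeta\in\mathbb D_t$,*

$$\lambda^{-1}\tilde V_t(\lambda\zeta)\to Z_t(\zeta)-1,\qquad \nu\big(\tilde u_t(\lambda\zeta)-\nu_t\big)\to\log(1-Y_t(\zeta)). \tag{19}$$

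*Proof* We argue by backward induction. The assertions on $\tilde V_{T+1}$ are trivial. Assume them for $\tilde V_{t+1}$. Then

$$\lambda^{-1}\tilde V_{t+1}(\lambda\zeta,s)\to Y_t(\zeta)-1\quad\text{uniformly for }\zeta\in\mathbb D_t,\ s\in\mathbb C,\ |s|\le N. \tag{20}$$

For complex $y$ with $|y|<2$, put $s:=\nu_t+y/\nu$. We have

$$\lambda\phi(s)/a_t=\exp\big(-y\nu_t/\nu-y^2/(2\nu^2)\big)\to e^{-y}.$$

With $y_0(\zeta):=\log(1-Y_t(\zeta))$, it follows that, uniformly,

$$g_\lambda(\zeta,y):=1+a_t^{-1}\tilde V_{t+1}(\lambda\zeta,s)\phi(s)\ \to\ g(\zeta,y):=1-e^{y_0(\zeta)-y}.$$

Since $|y_0|\le\log\frac43<\frac12$, there is $\beta>0$ with $|g(\zeta,y)|\ge\beta|y-y_0(\zeta)|$ for $|y|\le1$. By Rouché's theorem, $g_\lambda(\zeta,\cdot)$ has exactly one zero $y_\lambda(\zeta)$ in the unit disc, counted with multiplicity. The same inequality shows that $y_\lambda\to y_0$ uniformly. The formula

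$$y_\lambda(\zeta)=\frac1{2\pi i}\oint_{|y|=1}y\,\frac{\partial_yg_\lambda(\zeta,y)}{g_\lambda(\zeta,y)}\,dy$$

shows that $y_\lambda(\zeta)$ is holomorphic in $\zeta$ and continuous in $(\lambda,\zeta)$. For real $\zeta$ its conjugate is also a zero, so it is real.

Define $\tilde u_t(\lambda\zeta):=\nu_t+y_\lambda(\zeta)/\nu$, and define $\tilde V_t$ by (18). It remains to verify the first limit in (19). Divide (18) by $\lambda$. The first term tends to $Z_t(\zeta)-Y_t(\zeta)$ and the second to zero. By (20), the integral from $-N$ to $\nu_t$ contributes $Y_t(\zeta)-1$ in the limit. On the remaining segment, of length at most $1/\nu$, the integrand in (18) is bounded. □

The next lemma measures the cost of deviating from $\tilde u_t$ in the original recursion.

**Lemma 7** *There is $\beta>0$ such that, for $z\in K_t$, $v\ge\ell_t$ and $\Delta:=\nu(v-\tilde u_t(z))$,*

$$\nu R_t^\lambda(z,v)\ge\beta\min\{\Delta^2,1\}-O(\lambda^{-\infty}), \tag{21}$$

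$$\nu R_t^\lambda(z,v)=\big(\tfrac12a_t+o(1)\big)\Delta^2+O(\lambda^{-\infty})\qquad\text{if }|\Delta|\le\lambda^{-1/2}. \tag{22}$$

*Proof* By (19), $\tilde u:=\tilde u_t(z)=\nu_t+o(1/\nu)$ for $z\in K_t$, and $\tilde V_{t+1}=-\lambda(1+o(1))$ on $K_{t+1}$. Also $\tilde V_{t+1}=O(\lambda)$ on $\lambda\mathbb D_{t+1}$, so Cauchy's estimate gives $\partial_s\log(-\tilde V_{t+1})=O(1/\lambda)$ on $K_{t+1}$. Using (17), we obtain for $s\in[\ell_t,N]$ that

$$a_t+\tilde V_{t+1}(z,s)\phi(s)=a_t\big(1-e^{-\kappa(s)(s-\tilde u)}\big),\qquad\kappa(s)=\tfrac12(s+\tilde u)+O(1/\lambda).$$

Here $\kappa\ge\nu/3$ throughout, and $\kappa=\nu(1+o(1))$ for $|s-\tilde u|\le1$. For $v\in[\ell_t,N]$, let $\tilde R(z,v)$ be the integral of this expression from $\tilde u$ to $v$. Then

$$\nu\tilde R(z,v)\ge a_t\int_0^{|\Delta|}(1-e^{-s/3})\,ds\ge\beta\min\{\Delta^2,1\},$$

and $\nu\tilde R(z,v)=(\frac12a_t+o(1))\Delta^2$ if $|\Delta|\le\lambda^{-1/2}$.

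We now compare $R_t^\lambda$ with $\tilde R$. By Lemma 1, $|V^\lambda_{t+1}(z,s)|\le C(\lambda+|s|)$ for $z\in K_t$. Hence $Q_t^\lambda(z,\cdot)$ is increasing on $[N,\infty)$ for large $\lambda$, and the range $s<-N$ contributes $O(\lambda^{-\infty})$ to the integral in (5).

Assume that $V^\lambda_{t+1}-\tilde V_{t+1}=O(\lambda^{-\infty})$ on $K_{t+1}$, which is true for $t=T$. By (18),

$$c_tm_t(z)+Q_t^\lambda(z,v)=\tilde V_t(z)+\tilde R(z,v)+O(\lambda^{-\infty})\qquad(z\in K_t,\ \ell_t\le v\le N).$$

Minimizing over $v$ gives $V^\lambda_t-\tilde V_t=O(\lambda^{-\infty})$ on $K_t$, which continues the induction. Subtracting, we get $R_t^\lambda=\tilde R+O(\lambda^{-\infty})$ for $v\le N$. This proves (22), and (21) for $v\le N$. Since $\Delta\ge1$ at $v=N$, monotonicity extends (21) to $v>N$. □

Let $\tau_t$ be the Taylor polynomial of degree $k$ of $\tilde u_t$ at the origin. The functions $y_\lambda$ from the proof of Lemma 6 are bounded by one on $\mathbb D_t$ and converge uniformly to $-\sum_{n\ge1}Y_t^n/n$. By Cauchy's estimates, their Taylor coefficients converge. Their remainders after degree $k+1$ are $O(\|\zeta\|^{k+2})$ on $\frac12\mathbb D_t$. As $N/\lambda\to0$, we conclude that

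$$\nu\lambda^{k+1}\big(\tau_t(z)-\tilde u_t(z)\big)=\frac{Y_t(z)^{k+1}}{k+1}+o(1)\|z\|^{k+1}\qquad(z\in K_t). \tag{23}$$

### 4.2 Derivation of the asymptotic loss

Let $\operatorname{val}(p)$ be the optimal value of (2), and let $\operatorname{val}_k(p)$ be the infimum of $J$ over the feasible policies in $\mathcal P_k$. Put

$$a:=\sum_{t=1}^Ta_t,\qquad\sigma_t^2:=\operatorname{Var}Y_t(\eta_{[t-1]})=\sum_{j<t}\Big(\sum_{r>t}c_rL_{rj}\Big)^2.$$

**Theorem 5** *Let $\xi$ be Gaussian, let all data except $p$ be fixed, and let $k\ge0$. Then*

$$\lim_{\varepsilon\downarrow0}\ \frac{\operatorname{val}_k(1-\varepsilon)-\operatorname{val}(1-\varepsilon)}{\varepsilon^{2k+2}\big(2\log\frac1\varepsilon\big)^{k+1/2}}=\frac{k!}{2(k+1)}\sum_{t=2}^{T-1}a_t\Big(\frac{\sigma_t}a\Big)^{2k+2}. \tag{24}$$

*The limit is zero if and only if $\Sigma$ is tridiagonal.*

*Proof* If $\Sigma$ is tridiagonal, then all $Y_t$ vanish. Otherwise $Y_t\ne0$ at the critical stage. This proves the last assertion. Note that $\sigma_1=\sigma_T=0$, and put

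$$\delta:=\nu^{-1}\lambda^{-2k-2},\qquad\Gamma:=\frac{k!}{2(k+1)}\sum_{t=1}^Ta_t\sigma_t^{2k+2}.$$

*Step 1: two families of policies.* Let $q_t$ be the orthogonal projection of $Y_t^{k+1}/(k+1)$ onto the polynomials of degree at most $k$, with respect to the standard Gaussian measure. Let $h_t:=Y_t^{k+1}/(k+1)-q_t$. If $\sigma_t>0$, a rotation makes $Y_t/\sigma_t$ the first coordinate, and we find

$$h_t=\frac{\sigma_t^{k+1}}{k+1}\,\mathrm{He}_{k+1}(Y_t/\sigma_t).$$

Here $\mathrm{He}_{k+1}$ is the monic Hermite polynomial, whose squared norm is $(k+1)!$. Thus, also when $\sigma_t=0$,

$$\mathbb E\,h_t^2=\frac{k!}{k+1}\,\sigma_t^{2k+2}. \tag{25}$$

For large $\lambda$ define the admissible policies

$$\hat u_t:=\tilde u_t\circ\operatorname{proj}_{K_t},\qquad\check u_t:=\max\{\ell_t,\ \tau_t-\nu^{-1}\lambda^{-k-1}q_t\}.$$

Then $\check u\in\mathcal P_k$. By (19) and (23), both margins equal $\nu_t+o(1/\nu)$ on $K_t$. On this set, the quantity $\Delta$ of Lemma 7 vanishes for $\hat u_t$. For $\check u_t$ it satisfies

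$$\lambda^{k+1}\Delta=h_t(z)+o(1)\|z\|^{k+1},$$

and in particular $|\Delta|\le\lambda^{-1/2}$. By (6), $R^\lambda_t\le C\lambda(1+\|z\|)^{k+1}$ along both policies. Hence the complement of $K_t$ contributes $O(\lambda^{-\infty})$ to $\mathcal R^\lambda$. Now (22) and (25) give

$$\mathcal R^\lambda(\hat u)=O(\lambda^{-\infty}),\qquad\mathcal R^\lambda(\check u)\le(\Gamma+o(1))\,\delta. \tag{26}$$

*Step 2: choice of $\lambda$.* Recall that $1-\Phi(v)\sim\phi(v)/v$ as $v\to\infty$. For $v=\nu_t+o(1/\nu)$ this gives $1-\Phi(v)\sim a_t/(\lambda\nu)$. For either family, therefore, $\mathbb P(S_t)\to1$ and

$$1-\varphi=\sum_{t=1}^T\mathbb P(S_{t-1}\setminus S_t)\sim\frac a{\lambda\nu}.$$

Both families are pointwise continuous in $\lambda$, and ties have probability zero. So $1-\varphi$ is a positive continuous function of $\lambda$. For either family and all small $\varepsilon$, we can thus choose $\lambda=\lambda(\varepsilon)$ with $\varphi=p:=1-\varepsilon$. In both cases $\lambda\to\infty$, $\lambda\nu\sim a/\varepsilon$ and $\nu^2\sim2\log\frac1\varepsilon$, whence

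$$\delta\sim(\varepsilon/a)^{2k+2}\big(2\log\tfrac1\varepsilon\big)^{k+1/2}. \tag{27}$$

*Step 3: upper estimate.* Choose $\lambda$ with $\varphi(\check u)=p$. By (7), $\operatorname{val}(p)\ge V_1^\lambda+\lambda p=J(\check u)-\mathcal R^\lambda(\check u)$. With (26),

$$\operatorname{val}_k(p)-\operatorname{val}(p)\le(\Gamma+o(1))\,\delta. \tag{28}$$

*Step 4: lower estimate.* Now choose $\lambda$ with $\varphi(\hat u)=p$. Take a feasible $u\in\mathcal P_k$ with $J(u)\le\operatorname{val}_k(p)+\delta^2$. By (7) and (26),

$$\mathcal R^\lambda(u)\le J(u)-J(\hat u)+\mathcal R^\lambda(\hat u)\le\operatorname{val}_k(p)-\operatorname{val}(p)+o(\delta). \tag{29}$$

In particular, $\mathcal R^\lambda(u)=O(\delta)$ by (27) and (28). In view of (25), (27) and (29), it suffices to show for each $t\ge2$ that

$$\liminf_{\varepsilon\downarrow0}\ \delta^{-1}\,\mathbb E\,\chi_{S_{t-1}}R_t^\lambda(\eta_{[t-1]},u_t)\ge\tfrac12a_t\,\mathbb E\,h_t^2. \tag{30}$$

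Fix a sequence $\varepsilon\downarrow0$ realizing this lower limit. Since $\mathbb P(S_{t-1})\ge1-\varepsilon$, we may assume that $\chi_{S_{t-1}}\to1$ almost surely. Write $u_t=\max\{\ell_t,\pi_t\}$ and put

$$D:=\nu\lambda^{k+1}(u_t-\hat u_t),\qquad P_\lambda:=\nu\lambda^{k+1}(\tau_t-\pi_t).$$

By (21), the integral of $\min\{D^2,\lambda^{2k+2}\}$ over the event $S_{t-1}\cap\{\eta_{[t-1]}\in K_t\}$ stays bounded. The probability of this event tends to one, so $D$ is bounded in probability. As $\hat u_t\to\infty$ uniformly, it follows that $u_t=\pi_t$ with probability tending to one. By (23), $P_\lambda(\eta_{[t-1]})$ is then bounded in probability as well.

This forces the coefficients of the polynomials $P_\lambda$ to be bounded. Otherwise, divide by the norm of the coefficient vector and pass to a subsequence converging to a nonzero polynomial. Such a polynomial is almost surely nonzero, so $|P_\lambda(\eta_{[t-1]})|\to\infty$ almost surely along this subsequence, a contradiction.

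We may therefore assume that $P_\lambda$ converges to a polynomial $P$ of degree at most $k$. By (23), for each fixed $z$,

$$\nu\lambda^{k+1}\big(\pi_t(z)-\tilde u_t(z)\big)\to\frac{Y_t(z)^{k+1}}{k+1}-P(z).$$

Hence $u_t(z)=\pi_t(z)$ eventually, and (22) yields

$$\delta^{-1}R_t^\lambda(z,u_t(z))\to\frac{a_t}2\Big(\frac{Y_t(z)^{k+1}}{k+1}-P(z)\Big)^2.$$

By the definition of $q_t$, the Gaussian mean of the right-hand side is at least $\frac12a_t\mathbb E\,h_t^2$. Fatou's lemma now proves (30). □

The limit (24) depends neither on the mean vector nor on the numbers $\ell_t$. For a Gaussian process whose covariance matrix is not tridiagonal, the loss of affine rules has exact order $\varepsilon^2(\log\frac1\varepsilon)^{1/2}$. Allowing projection onto the bounds reduces it to exact order $\varepsilon^4(\log\frac1\varepsilon)^{3/2}$.
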